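# An approximation scheme for the ship-to-shore problem with a bounded number of spots

Claude

*Autonomous unpublished manuscript*

**Keywords:** OR in defence; Ship-to-shore problem; Approximation scheme; Correlation rounding; Computational complexity

## Abstract

In an amphibious relief operation, boats and helicopters shuttle between a few loading and unloading spots, and the last delivery should be made as early as possible. Existing methods for this ship-to-shore problem come without a polynomial running time or without a performance guarantee. We give a randomised polynomial-time approximation scheme for the problem with unary data and no fuel constraints. It assumes a constant bound on the numbers of spots, resource types and deliveries per wave, on the (un)loading times, and on the ratio between outward and return times. The fleet, its travel times and its loadings are otherwise arbitrary. Demands, priorities and waves are respected exactly. Such a guarantee becomes NP-hard if the bound on the spots, the resource types or the wave size is removed. Without waves, we also obtain an asymptotic scheme for any number of resource types and priority levels. Both schemes rest on a structural theorem: up to a factor $1+\varepsilon$ in time, the competition for the spots is described by a constant number of knapsack constraints. Its proof uses a causal form of correlation rounding.

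## 1. Introduction

When a disaster cuts a coastal region off from the roads, relief has to come from the sea. Boats and helicopters, called *connectors*, collect resources from large ships and bring them to landing areas. They differ in speed and capacity, make repeated trips, and share a small number of docks, platforms and beaches. Some resources must arrive before others, and some must arrive together in an uninterrupted *wave*. The ship-to-shore problem asks for a schedule of minimum makespan under these rules.

Wagenvoort et al. (2025a) formulated the problem with all these forms of coordination and proved it strongly NP-hard. They developed a branch-and-price algorithm and a greedy heuristic. The heuristic was often optimal on their naval instances, but where it was improved upon, the average gap was about 40%. This leaves open whether provably near-optimal schedules can be found in polynomial time.

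The main obstacle is the shared use of the spots. A helicopter can saturate a spot with short hops and then leave on a long trip. Much slower boats need it to leave often, so that they find a free period whenever they arrive. Other connectors need it to switch rarely, so that they can fit their own long trips into its busy stretches. A heterogeneous fleet is thus coupled across an unbounded number of time scales.

We show that this obstacle can be overcome. Throughout, fuel is disregarded. We also assume a constant bound on the number of spots, the (un)loading times, and the ratio between outward and return times. Our results are these.

* If the number of resource types and the number of deliveries per wave are also bounded, and the data are unary, a schedule of makespan at most $(1+\varepsilon)\mathrm{OPT}$ can be found in expected polynomial time (Theorem 3). Without waves, this extends to continuous time (Corollary 1).
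* Without waves, the ratio $1+\varepsilon$ is attained for any number of resource types and priority levels, up to an additive term that does not depend on the demands (Theorem 4).
* The bounds on spots, resource types and wave size in the first result are each necessary, as is the unary encoding of demands, unless NP has randomised polynomial-time algorithms (Theorem 1).

The schemes follow from a reformulation of the spot capacities that does not involve the cargo (Theorem 2). We show that a constant-size sample of the fleet carries almost all the information needed for coordination. Every other connector can react to this sample independently, deciding on long trips first and on short trips later.

Section 2 defines the problem and Section 3 reviews earlier work. Section 4 contains the hardness results and states the reformulation, which is proved in Section 5. Section 6 derives the approximation schemes, and Section 7 concludes.

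## 2. Problem definition

We follow the discrete-time model of Wagenvoort et al. (2025a). We omit fuel, allow (un)loading to take several periods, allow empty trips to the shore, and add a limit on the size of a wave.

There are loading spots, unloading spots and a set $\mathcal C$ of connectors. Connector $c$ can access some spots of each kind, and has an integer *handling time* $t'_{ic}\ge1$ at spot $i$. An *arc* $e=(i,j)$ of $c$ joins an accessible loading spot and an accessible unloading spot, in either direction. It has an integer travel time $t_{ijc}\ge0$. Its *lag* and its *size* are
$$d_c(e)=t'_{ic}+t_{ijc},\qquad \sigma_c(e)=\max\{d_c(i,j),d_c(j,i)\}.$$

A *visit* of $c$ to spot $i$ starting in period $t$ occupies the spot in periods $t,\dots,t+t'_{ic}-1$. A *route* is a sequence of visits in which consecutive visits are joined by an arc and start at least its lag apart. Such a pair of visits is a *leg*. Waiting is free. Two visits *conflict* if they occupy the same spot in the same period.

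There are $m$ resource types, each with a demand and a priority level. For every connector and every arc towards the shore, the input lists the possible *loadings*. A loading is a vector of quantities of resources with one priority level. A *schedule* consists of conflict-free routes that start at loading spots, with at most one loading on each leg towards the shore. The visit ending a loaded leg is a *delivery*. A schedule is feasible if the following hold.

1. At least the demand of each resource type is delivered.
2. Every delivery of level $\pi$ ends before any delivery of a level $\pi'>\pi$ starts.
3. For each *resource set* in a given family of disjoint sets of types, the deliveries containing its resources form a *wave*. This means that the periods they occupy form an interval, that they are made by different connectors, and that there are at most $w$ of them.

The rule on different connectors is constraint (44) of Wagenvoort et al. (2025a), whose model has $w=|\mathcal C|$. The *makespan* is the last period occupied by a delivery, and $\mathrm{OPT}$ is its minimum. We may assume that every non-empty route in a schedule ends with a delivery.

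An instance has a *$k$-bounded network* if it has at most $k$ spots, all handling times are at most $k$, and $\sigma_c(e)\le k\,d_c(e)$ for all $c$ and $e$. The instance is *$k$-bounded* if in addition $m,w\le k$. Nothing is assumed about how the lags of different connectors, or of different pairs of spots, compare.

### 2.1. Retiming

Because waiting is free, small defects in a schedule are cheap to correct.

**Lemma 1.** *Consider timed sequences of visits in a $k$-bounded network.*

*(a) If every conflict involves one of $z$ marked visits, all conflicts can be removed by delaying each visit by at most $2kz$ periods.*

*(b) If every leg lasts at least its lag divided by $1+\varepsilon$, then replacing each start period $t$ by $\lfloor(1+\varepsilon)t\rfloor$ satisfies all lags.*

*Neither operation decreases the time from an earlier visit to a later one.*

**Proof.** For (a), take a marked visit starting in period $t$. Delay it by $k$, and delay all other visits starting in period $t$ or later by $2k$. It now overlaps no other visit, and no positive time difference has decreased. Repeat this for each marked visit. Part (b) follows from $\lfloor a+b\rfloor-\lfloor a\rfloor\ge\lfloor b\rfloor$. ■

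## 3. Literature review

We first discuss the ship-to-shore problem itself, and then related scheduling problems and the techniques that we borrow.

### 3.1. The ship-to-shore problem

Wagenvoort et al. (2025a) survey the earlier integer programming models and multi-phase heuristics. Their hardness proofs use an unbounded number of resource types or landing areas, apart from a weak NP-hardness result for two landing areas. Wagenvoort et al. (2025b) use simulation to study delays and the slack created by discrete periods. We know of no published approximation scheme for the problem.

### 3.2. Related problems

With two spots and one trip per connector, the problem becomes a flow shop with minimum delays. This is strongly NP-hard even for unit operations (Yu et al., 2004). Zhang and van de Velde (2010) give approximation schemes for problems with time lags. Their running times are exponential in the ratio of the largest lag to the smallest operation time, which is unbounded here. Hasani and Werner (2026) analyse list rules for two machines sharing a loading and unloading server, in a model without waiting.

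If the order of each connector's visits were prescribed, we would have a job shop. The preemptive job shop with three machines has no approximation scheme unless NP has quasi-polynomial algorithms (Mastrolilli & Svensson, 2011). Our proof relies on the freedom to reorder trips.

Repeated use of one shared resource is studied in data broadcast (Kenyon et al., 2000), recharging bandits (Kleinberg & Immorlica, 2018) and pinwheel scheduling (Kleinberg & Mishra, 2026). The approximation schemes in these papers are the closest algorithmic precedents. They enumerate a pattern for the frequent tasks and fit the rare ones into the gaps. Each task there has a single frequency. A connector can work on several time scales and at several spots, and it must complete its work within a finite horizon.

We use the shifting argument of those papers and of Sevastianov and Woeginger (1998). Conditioning on a small random sample in order to remove correlations is due to Montanari (2008), Barak et al. (2011) and Raghavendra and Tan (2012). Lemma 4 adapts their entropy argument to decisions that must be taken in a prescribed order. The quantity it bounds is a directed information in the sense of Massey (1990).

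## 4. Complexity and reformulation

Section 4.1 shows which restrictions an approximation scheme needs. Section 4.2 states the reformulation on which our schemes are built.

### 4.1. Computational complexity

**Theorem 1.** *The following hold with unit handling times and $\sigma_c(e)\le3d_c(e)$.*

*(a) The problem is strongly NP-hard with two spots, one resource type and no resource sets.*

*(b) With two spots, no resource sets and $m$ unbounded, every constant approximation ratio is NP-hard.*

*(c) With one resource type, no resource sets and unboundedly many spots, every ratio below $3/2$ is NP-hard.*

*(d) With three spots, two resource types, no resource sets and binary quantities, every ratio below $3$ is NP-hard.*

*(e) With two spots, three resource types and $w=|\mathcal C|$, deciding feasibility is strongly NP-hard.*

**Proof.** All instances below have one priority level. In (a)–(d), travel times are symmetric. Yu et al. (2004) prove the following problem strongly NP-complete. Given delays $l_1,\dots,l_n$ and a deadline $y$, do there exist distinct $\alpha_1,\dots,\alpha_n$ and distinct $\beta_1,\dots,\beta_n$ in $\{1,\dots,y\}$ with $\beta_j\ge\alpha_j+1+l_j$? We may assume $n,l_j\le y$.

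(a) Connector $j$ carries one unit and has travel time $y+l_j$. The demand is $n$. No connector can deliver twice by period $2y$. Schedules of makespan at most $2y$ therefore correspond to solutions, with loading in period $\alpha_j$ and unloading in period $y+\beta_j$.

(b) Use the Set Cover reduction of Wagenvoort et al. (2025a): one connector, one type of unit demand per element, and one loading per subset. With zero travel times, $\mathrm{OPT}$ is twice the minimum cover size. Approximating this within any constant is NP-hard (Lund & Yannakakis, 1994).

(c) Take a three-dimensional matching instance with three ground sets of size $n$ (Karp, 1972). They become the connectors, the loading spots and the unloading spots. The travel time is 0 for the given triples and 1 otherwise. Each loading is one unit and the demand is $n$. Makespan 2 is attainable exactly when a perfect matching exists.

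(d) This follows the Partition reduction mentioned by Wagenvoort et al. (2025a). There is one loading spot and there are two unloading spots, each demanding half of $\sum_{j=1}^n a_j$ of its own type. Connector $j$ carries $a_j$ units, and all travel times equal $t$. A partition gives makespan at most $n+t+1$. Without one, some connector delivers twice and the makespan exceeds $3t$. Let $t/n$ be large.

(e) The resource sets are $\{A,A'\}$ and $\{B\}$. Connector $j\le n$ carries one unit of $A$ or one of $B$. Its lag is $y+1+l_j$ towards the shore and $y$ back. One linking connector carries a unit of $A'$ together with a unit of $B$. There are also $f=3y-2n-1$ fillers that carry a unit of $B$. The lags of the linking connector and the fillers are 1. The demands for $A$, $A'$ and $B$ are $n$, $1$ and $n+f+1$.

In a feasible schedule, each $j\le n$ delivers exactly twice and every other connector exactly once. The two waves overlap and there is one unloading spot, so the deliveries fill $3y$ consecutive periods. Number these from 1. If the second delivery of $j$ is loaded in period $y+\alpha_j$ and unloaded in period $2y+\beta_j$, then $(\alpha,\beta)$ is a solution.

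Conversely, take a solution, and shift it so that $\{\alpha_j\}=\{1,\dots,n\}$. Load all connectors well in advance. Connector $j$ delivers $A$ in period $\alpha_j$, reloads in period $y+\alpha_j$, and delivers $B$ in period $2y+\beta_j$. The linking connector delivers in period $n+1$, and the fillers take the remaining periods. ■

### 4.2. Knapsack formulation

Here and in Section 5 we ignore the cargo, and routes may start and end at any spot. Fix a horizon $H$ and a number $\theta>0$. An arc of $c$ is *short* if its size is at most $\theta H$.

Consider a route of $c$ that uses only short arcs and whose visits start in periods $1,\dots,H$. Its *task* records its first spot, its last spot, and the number $x_c(e)$ of traversals of each arc $e$. We write $n_c$ for its number of visits. The empty route has the empty task. There are polynomially many tasks, and dynamic programming over the periods lists them, each with a witness route.

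A route *performs* a task if it has the same first and last spots and traverses each $e$ at least $x_c(e)$ times. Tasks, one per connector, are *jointly feasible* if they have conflict-free witness routes. In that case $\sum_c n_c\le kH$.

A *template* gives each connector a list of *options*. An option is a task together with a vector of non-negative integer costs. The template also has a capacity vector. A selection of one option per connector is *admissible* if its total cost is at most the capacity in every coordinate.

**Theorem 2.** *For all $k$ and $\varepsilon>0$ there are $\theta\in(0,\varepsilon]$ and $H_0$ with the following property. Given a $k$-bounded network and $H\ge H_0$, one can list, in time polynomial in $|\mathcal C|$ and $H$, templates of constant dimension and polynomially bounded capacities such that:*

*(i) any jointly feasible tasks are the tasks of an admissible selection in some template;*

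*(ii) from any admissible selection, conflict-free routes that perform its tasks within $(1+\varepsilon)H$ periods can be constructed in expected polynomial time.*

## 5. Construction of the templates

This section proves Theorem 2. Sections 5.1 and 5.2 define the templates, and Sections 5.3 and 5.4 prove parts (i) and (ii).

We take $\varepsilon$ to be a power of $1/4$ that is sufficiently small in terms of $k$. It suffices to prove (ii) with $(1+O(\sqrt\varepsilon))H$ periods. The notation $O(\cdot)$ hides factors depending only on $k$, whereas a *constant* may depend on $k$ and $\varepsilon$. Empty tasks have cost zero and are ignored.

### 5.1. Time scales

Let $h=1/\varepsilon$, $\eta_1=\varepsilon^4$ and $\eta_{i+1}=\eta_i^{16(h+1)}$. Put $\theta=\eta_{h+1}$ and $H_0=1/\theta$. A template specifies $i,u\in\{1,\dots,h\}$, which determine
$$\eta=\eta_i,\qquad g=\eta^{-4},\qquad R=g^{4h},\qquad \eta'=\eta_{i+1}=\frac1{g^4R},\qquad \Lambda_\ell=g^{4(u+h\ell)}.$$
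Let $L$ be the largest index with $\Lambda_L\le H/g^3$. Then $L\ge0$ and $\theta H\le\eta'H<\Lambda_L/g$. Round $H$ up to a multiple $H'$ of $g\Lambda_L$, so that $H'\le(1+\varepsilon)H$.

At each *level* $\ell=0,\dots,L$, we partition the periods $1,\dots,H'$ into *blocks* of length $\Lambda_\ell$. Blocks are divided into *slots* of length $\lambda_\ell$, and slots into *windows* of length $\omega_\ell$, where
$$\lambda_0=\omega_0=1,\qquad \omega_\ell=g\Lambda_{\ell-1},\qquad \lambda_\ell=g\omega_\ell\quad(1\le\ell\le L).$$
A block has at most $R$ windows. Its first and last $k\Lambda_\ell/g$ periods are its *margins*, and its other slots are *inner*. Blocks of level $L$ are *top blocks*. We add a level $L+1$ with a single slot of length $H'$, divided into $g$ equal windows. Every window of a level $\ell\ge1$ consists of at least $g$ blocks of level $\ell-1$.

A number has level $0$ if it lies in $[1,\Lambda_0/g]$, and level $\ell\in\{1,\dots,L\}$ if it lies in $[g\lambda_\ell,\Lambda_\ell/g]$. Numbers in the gaps $(\Lambda_\ell/g,\,g^3\Lambda_\ell)$ have no level.

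Fix a task of $c$. From now on, the arcs of $c$ are those used by the task and their reverses. An arc is *tiny* if its size is at most $\eta'H/n_c$. Let $\Delta_c$ be the largest power of two not exceeding $\max\{1,\eta H/n_c\}$. The *cells* of $c$ are the consecutive intervals of $\Delta_c$ periods. We call $c$

* *light* if $n_c\le1/\eta$;
* *regular* if $n_c\ge1/\eta'$, the number $\Delta_c$ has a level, and the size of every non-tiny arc exceeds $k\eta H/n_c$ and has a level.

For regular $c$, the level $b_c$ of $\Delta_c$ is its *base level*. The level of an arc is that of $s_c(e)=\max\{\sigma_c(e),\Delta_c\}$. This number equals $\Delta_c$ for tiny arcs and $\sigma_c(e)$ for the others. The base level and the levels of the arcs are the *active levels* of $c$. There are $O(1)$ of them.

The *weight* of $c$ is $\rho_c=1/\omega_{b_c}$. The definitions give
$$\frac1{\Delta_c}\le\frac{2n_c}{\eta H},\qquad \frac{n_c}H\le\rho_c\le\frac R{g\Delta_c}.\tag{1}$$
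Thus $\sum_c n_c\le kH$ implies $\sum_c1/\Delta_c=O(1/\eta)$ and $\sum_c\rho_c\le R$, summing over regular connectors. A tiny arc has size at most $2\eta'\Delta_c/\eta\le\Delta_c/R<\omega_{b_c}$. In particular, there are no tiny arcs if $b_c=0$.

### 5.2. Moves, policies and constraints

**Moves.** Let $c$ be regular. An *$\ell$-component* is a connected component of the spots of its task under its arcs of level at most $\ell$. A *move* describes what $c$ does in one block of an active level $\ell$. It uses inner slots only and may be empty. A non-tiny arc $e$ may be traversed from slot $p$ to slot $p'$ only if
$$d_c(e)<(p'-p+1)\lambda_\ell.\tag{2}$$

* A *base move*, at level $b_c$, is a walk along arcs of that level. Its visits are assigned to slots in non-decreasing order, and no spot is visited twice in one cell.
* An *upper move*, at a level $\ell>b_c$, is a time-ordered sequence of legs and stays. A leg is an arc of level $\ell$ with a range of slots $p,\dots,p'$. A *stay* is one slot together with an $(\ell-1)$-component. The items use disjoint slots, except that a leg may begin in the slot where the previous leg ends. Each item begins in the $(\ell-1)$-component where the previous one ends.

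Moves obey a *nesting rule*. Below the highest active level, a move may be non-empty only if its block lies in a stay of the next higher active level. It must then remain in the component of that stay.

The number of possible moves is bounded by a constant. By (2) and the rule on cells, a move traverses an arc $e$ at most $O(\Lambda_\ell/s_c(e))$ times.

**The experiment.** A *service* is a pair of a spot and a handling time. A *timetable* for a level-0 block is a set of pairs of a service and a start period in the block, such that the corresponding visits do not conflict. It *offers* these pairs.

A template declares a constant number of levels *public*, including level 0. Each block of a public level will receive a *symbol* from an alphabet of constant size. A level-0 symbol includes a timetable. The two constants are fixed in Section 5.3.

Suppose that symbols and moves have been assigned to the blocks. For a period $t$, consider the level-$\ell$ block containing it, and let $I_\ell$ be the index of the slot of $t$ in that block. Define
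$$G_\ell=(\text{symbol of the block},\,I_\ell),\qquad D_{c,\ell}=(\text{move of }c\text{ in the block},\,I_\ell).$$
At levels that are not public, respectively not active for $c$, these variables take a fixed blank value. We write $G$, $G_{\ge\ell}$, $D_{c,>\ell}$ and so on for the corresponding tuples.

The template contains a *signal rule*, which gives the distribution of the symbol of a level-$\ell$ block as a function of $G_{>\ell}$. A *policy* of $c$ gives the distribution of its move as a function of $D_{c,>\ell}$, $G_{>\ell}$ and the symbol of the block, if there is one. It must respect the nesting rule. All probabilities are fractions with denominators at most $H'$. These tables have constant size, so there are polynomially many signal rules and policies.

The *experiment* draws all symbols and moves, from level $L$ down to level 0, with fresh randomness for every draw. It then draws a uniform period $t\le H'$. Let $y_c(e)$ be the total number of traversals of $e$ in the moves of $c$, and let $\bar y_c(e)$ be its expectation.

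**Loads.** Fix a service $j$. For regular $c$, let $a_{c,j}(t)$ be the number of visits of service $j$ that its base move assigns to the slot containing $t$, divided by $\lambda_{b_c}$. Then $0\le a_{c,j}\le\rho_c$.

For light $c$, put $b_c=L+1$, and let $a_{c,j}$ be the number of visits of service $j$ in its task, divided by $H'$. We also introduce a dummy connector $0$ with $b_0=0$. Its load $a_{0,j}(t)$ is 0 if $(j,t)$ is offered and 1 otherwise. Summing over all three kinds, put
$$Z_{\ell,j}=\sum_{c:\,b_c\le\ell}a_{c,j}.$$

**Options.** Every task has an *exceptional* option, which has no moves, weight or load. A light task also has a light option. A regular task has a regular option for every policy that satisfies
$$\sum_e\sigma_c(e)\,(x_c(e)-\bar y_c(e))^+\le\sqrt\varepsilon H\tag{3}$$
and that is deterministic if $\rho_c>\delta$, where $\delta=R^{-4}$. Within a selection, we call connectors exceptional, light or regular according to their options.

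**Constraints.** The template has three further ingredients:

* a set $U$ of at most $R/\varepsilon+2$ *checkpoint* levels, including $0$ and $L+1$;
* a partition of the non-public levels into at most $R^6$ groups;
* numbers $\xi(\ell,j,\gamma)\in[0,2R]$, multiples of $\delta$, with $\sum_{\ell\in U}\sum_j\mathbb E\,\xi(\ell,j,G_{\ge\ell})\le\sqrt\varepsilon$.

Let $W_\ell$ be the total weight of the regular connectors active at level $\ell$. A selection must satisfy
$$\sum_c n_c\le kH,\tag{4}$$
$$\sum_{c\text{ exceptional}}n_c+\sum_{c\text{ regular}}\sum_e(x_c(e)-\bar y_c(e))^+\le\sqrt\varepsilon H,\tag{5}$$
$$\sum_{c\text{ regular}:\ \ell<b_c<\ell'}\rho_c\le\varepsilon\quad\text{for consecutive checkpoints }\ell<\ell',\tag{6}$$
$$\sum_{\ell\in\Gamma}W_\ell\le\delta\quad\text{for every group }\Gamma,\tag{7}$$
$$\mathbb E[Z_{\ell,j}\mid G_{\ge\ell}=\gamma]\le1+\xi(\ell,j,\gamma).\tag{8}$$
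Constraint (8) is imposed for all $\ell\in U$, all services $j$ and all $\gamma$ of positive probability.

The number of constraints is constant. Once the dummy's term is moved to the right, each left-hand side is a sum of non-negative costs, each determined by one option and the template. We round these costs up to multiples of $\delta/(|\mathcal C|H')$ and scale them to integers. This leaves (4), (6) and (7) unchanged, and adds at most $\delta$ to the left of (5) and (8). Since $L=O(\log H)$, all templates, options and costs can be listed in polynomial time.

### 5.3. From routes to a selection

Fix jointly feasible tasks and conflict-free witness routes for them.

We first choose $i$ and $u$. For a given connector, $n_c\in(1/\eta_i,1/\eta_{i+1})$ holds for at most one $i$. For a given arc, $\sigma_c(e)n_c/H\in(\eta_{i+1},k\eta_i]$ holds for at most two. Once $i$ is fixed, the gaps belonging to different $u$ are disjoint. Averaging over $i$ and then over $u$, we find values for which the connectors that are neither light nor regular make $O(\varepsilon H)$ visits in total. These connectors receive exceptional options.

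Next, we remove bursts of visits. A *sketch* of a regular connector gives, for each top block, a possibly empty walk along its arcs, with increasing start periods in that block. Lags must be respected on non-tiny arcs only, and no spot may be visited twice in one cell.

**Lemma 2.** *The regular connectors have sketches, with arc counts $x'_c$, such that:*

*(a) the visits of the sketches correspond one-to-one to a subset of the original visits of regular connectors, preserving service and start period;*

*(b) $\sum_e\sigma_c(e)(x_c(e)-x'_c(e))^+=O(\varepsilon H)$ for each $c$, and $\sum_c\sum_e(x_c(e)-x'_c(e))^+=O(\varepsilon H)$.*

**Proof.** Cut the routes at the boundaries of the top blocks. Connector $c$ loses at most $H'/\Lambda_L\le2n_c/g$ legs, each of size at most $\Lambda_L/g$. This is within the bounds in (b).

While $c$ visits a spot twice in one cell, choose such a pair with the fewest visits in between. Delete the visits after the first, up to and including the second. We call the deleted visits a *loop*, and their sequence of services its *type*. There are $O(1)$ types. A loop can occur only if $\Delta_c>1$, and then non-tiny lags exceed $\Delta_c$. Each deletion therefore removes one cycle of tiny arcs from the counts.

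We now redistribute the loops, keeping one pool per type. Treat the connectors in non-decreasing order of $\Delta_c$. For each type of which $c$ lost $p\ge1$ loops, add these loops to the pool. If the pool then holds fewer than $\varepsilon H'$ loops, do nothing more. Otherwise, give $p$ loops of the pool to $c$, as follows.

Divide the horizon into $\varepsilon^{-2}$ equal zones, each a union of top blocks. Loops of one type begin at the same spot, so they begin in different periods. Hence at least $1/(2\varepsilon)$ zones contain at least $\varepsilon^3H'/2$ loops of the pool each. Among these, choose a zone that $c$ has not used for another type and that contains at most $4\varepsilon n_c$ of its original visits.

Cells are nested, so each loop in the pool lies within one cell of $c$. A cell holds at most $\Delta_c$ loops of the type. The zone thus has at least $\varepsilon^3H'/(2\Delta_c)\ge n_c\ge p$ cells containing a loop of the pool. Replace the visits of $c$ in this zone by $p$ loops from different cells, and remove those loops from the pool.

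The result is a sketch, and (a) holds. A replacement discards at most $4\varepsilon n_c$ legs, of total size at most $k\varepsilon^2H'$. It restores the $p$ cycles, except for at most one leg per top block. The loops that are never restored are as numerous as those left in the pools, and each pool holds fewer than $\varepsilon H'$ loops after every turn. Finally, all tiny legs of $c$ together have size at most $\eta'H$. This proves (b). ■

**Lemma 3.** *A sketch of $c$ yields moves that obey the nesting rule and contain all but $O(H/(g\,s_c(e)))$ of its traversals of each arc $e$. The base moves consist of visits of the sketch, each assigned to the slot in which it starts.*

**Proof.** The *span* of a non-tiny leg on $e$ that arrives in period $t$ is $[t-d_c(e),t]$. No visit of $c$ starts in the interior of a span. A slot of an active level $\ell>b_c$ is *quiet* if it meets no span of level at least $\ell$. Within a top block, place $c$ at the spot of its latest visit, or of its first visit if there has been none. Then $c$ remains in one $(\ell-1)$-component throughout a quiet slot.

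Go down the active levels. A block is *live* if the sketch of its top block is non-empty and, below the highest active level, it lies in a stay of the next higher active level. Other blocks get the empty move. In a live block of level $\ell>b_c$, the move has a stay in every quiet inner slot, and contains every level-$\ell$ leg whose span lies in the inner slots. In a live block of level $b_c$, it contains all visits in the inner slots. A live block meets no span of a higher level, so these are valid moves.

Let $e$ have level $\ell$. Call a period *bad* if it lies in

* a margin of a block of an active level at least $\ell$, or
* a slot of an active level $\ell'>\ell$ containing an endpoint of a span of level at least $\ell'$.

There are $O(H/(g\lambda_{\ell'}))$ spans of level at least $\ell'$. The bad periods are therefore covered by intervals of total length $O(H/g)$, each of length at least $s_c(e)$. An interval of length $z\ge s_c(e)$ contains $O(z/s_c(e))$ arrivals along $e$. Hence $O(H/(g\,s_c(e)))$ of these arrivals are in bad periods.

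Consider an arrival in a period that is not bad. At each higher active level its slot is inner. That slot is also quiet, since otherwise it would lie in the interior of a span. The arrival thus lies in the inner part of a live level-$\ell$ block. Its leg belongs to the move, unless it is the first arrival along $e$ in that inner part. This loses at most $H'/\Lambda_\ell\le H'/(g\,s_c(e))$ further legs. ■

The moves of different connectors may be correlated in a complicated way. The next lemma replaces this correlation by a signal of constant size. It is essential that a connector need not know the lower levels of the signal when it chooses an upper move. We write $\operatorname{Ent}$ for entropy and $\mathrm{KL}$ for relative entropy, with natural logarithms.

**Lemma 4.** *Let $D_c=(D_{c,L},\dots,D_{c,0})$, for $c$ in a finite set, be finitely valued random sequences with joint law $P$, each of entropy at most $K$. Let $\mu$ be a distribution on the indices $c$. For a sample $c_1,\dots,c_N$, put $G_\ell=(D_{c_1,\ell},\dots,D_{c_N,\ell})$. Let $P_c$ be the law of $(G,D_c)$, and let*
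$$Q_c(G,D_c)=P(G)\prod_\ell P(D_{c,\ell}\mid D_{c,>\ell},G_{\ge\ell}),$$
*with arbitrary conditional laws on events of probability zero. For all $N_0\ge1$ and $\beta>0$ there is an $N\ge N_0$, bounded in terms of $K$, $N_0$ and $\beta$ only, such that $N$ independent draws from $\mu$ satisfy*
$$\kappa_N:=\mathbb E\sum_c\mu(c)\,\mathrm{KL}(P_c\,\|\,Q_c)\le\beta.$$

**Proof.** By the definition of $Q_c$,
$$\mathrm{KL}(P_c\|Q_c)=\sum_\ell\operatorname{Ent}(D_{c,\ell}\mid D_{c,>\ell},G_{\ge\ell})-\operatorname{Ent}(D_c\mid G).\tag{9}$$
Let $f_N$ be the joint entropy of $D_{c_1},\dots,D_{c_N}$, averaged over the sample. Regard $c$ as an additional draw. The last entropy in (9) then has average $f_{N+1}-f_N$.

Expand the joint entropy of all $N+1$ sequences by the chain rule, in decreasing order of level and in sample order within a level. The term of a sequence at level $\ell$ can only decrease if we also condition on level $\ell$ of all the other sequences. By symmetry, the sum in (9) therefore has average at most $f_{N+1}/(N+1)$. Hence
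$$\frac{\kappa_N}{N}\le\frac{f_N}N-\frac{f_{N+1}}{N+1}.$$
Summing gives $\sum_{N\ge N_0}\kappa_N/N\le f_{N_0}/N_0\le K$. The claim follows because the harmonic series diverges. ■

**Proof of Theorem 2(i).** Give the regular connectors the moves of Lemma 3. Give each level-0 block the timetable of all original visits that start in it. For a uniform period $t$, this defines the sequences $D_c$ and their joint law $P$. The dummy has weight $\rho_0=1$ and is active at level 0 only, with $D_{0,0}=(\text{timetable},I_0)$.

Apply Lemma 4 with $\mu$ proportional to the weights and $\beta=\delta^2$. We want the sample to contain every $c$ with $\rho_c>\delta$, and a connector active at each level with $W_\ell>\delta$. These are $O(R/\delta)$ requirements, and a single draw meets any given one with probability at least $\delta/(R+1)$. For a large constant $N_0$, all are met with probability at least $3/4$. By Markov's inequality, some sample meets them and has $\sum_c\mu(c)\mathrm{KL}(P_c\|Q_c)\le2\delta^2$.

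Fix this sample, and let $\nu_c$ be the total variation distance between $P_c$ and $Q_c$. Pinsker's inequality $\nu_c^2\le\mathrm{KL}(P_c\|Q_c)/2$ and Jensen's inequality give
$$\sum_c\rho_c\nu_c\le2R\delta.\tag{10}$$

Declare the active levels of the sample public. The symbol of a block lists the sampled connectors' moves in it, including the timetable at level 0. As $N$ is bounded, this fixes the two constants left open in Section 5.2. The variable $G_\ell$ defined there carries the same information as the one in Lemma 4.

Take the conditional laws under $P$ as the signal rule and the policies. On conditions of probability zero, policies choose the empty move. Sampled connectors have deterministic policies, as required when $\rho_c>\delta$. Under $P$, the index $I_\ell$ is uniform and independent of the level-$\ell$ block containing $t$. It follows that $(G,D_c)$ has law $Q_c$ in the experiment.

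Give exceptional options to the regular connectors with $\nu_c>1/g$. By (1) and (10), they make at most $2gR\delta H\le\varepsilon H$ visits. For every other regular connector, $\bar y_c(e)$ differs from the count in Lemma 3 by $O(\nu_cH/s_c(e))$. Hence
$$\bar y_c(e)\ge x'_c(e)-O\big(H/(g\,s_c(e))\big).$$
The error is $O(n_c/(\eta g))$ by (1), and it is $O(H/g)$ after multiplication by $\sigma_c(e)$. Together with Lemma 2(b), this bounds the left-hand sides of (3) and (5) by $O(\varepsilon H)$. These connectors can therefore take regular options. Light connectors take light options, and (4) and (5) hold.

For (6), scan the levels upwards. Declare a checkpoint whenever the weight of the connectors with base levels since the last checkpoint would exceed $\varepsilon$. This happens at most $R/\varepsilon$ times. For (7), every non-public level has $W_\ell\le\delta$, and $\sum_\ell W_\ell=O(R)$. Greedy packing gives $O(R/\delta)\le R^6$ groups.

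For (8), Lemma 2(a) shows that, with the moves of Lemma 3, the average of $Z_{\ell,j}$ over any level-$\ell$ slot is at most 1. Since $G_{\ge\ell}$ is constant on such a slot, $\mathbb E_P[Z_{\ell,j}\mid G_{\ge\ell}]\le1$. The law of $G$ is the same under $P_c$ and $Q_c$. Passing from $P_c$ to $Q_c$ therefore changes $\mathbb E[a_{c,j}\mid G_{\ge\ell}]$ by at most $\rho_c\nu_c$ in expected absolute value. Exceptional options only reduce the load.

Let $\xi$ be the smallest non-negative multiple of $\delta$ for which (8) holds with the rounded costs. Then $\xi\le2R$. By (10), the expectations of the $\xi$ sum to $O(|U|R\delta)\le\sqrt\varepsilon$. ■

### 5.4. From a selection to routes

Fix an admissible selection and run the experiment. We first give a window to each visit of a base move or of a light connector.

At level 0, the window is the slot itself. At higher levels, suppose that $c$ has $r$ visits in a slot of its base level. Then $r\le1/\eta$. A light connector has all its visits in the slot of level $L+1$, in the order of its witness route. Draw $v$ uniformly from $\{1,\dots,g-2/\eta\}$, independently for each connector and slot. Give the visits the windows $v+1,v+3,\dots,v+2r-1$ of the slot.

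Each visit receives any given window with probability at most $(1+\varepsilon)/g$. The first and last windows of a slot are never used. Consecutive visits of a connector with $b_c\ge1$ are thus separated by at least one whole window.

For each service, compute a maximum matching of its visits to offered periods within their windows.

**Lemma 5.** *The expected number of unmatched visits is $O(\sqrt\varepsilon H)$.*

**Proof.** Fix a service and drop the index $j$. For a window $V$, let $N(V)$ count the visits whose windows lie in $V$, plus the periods of $V$ in which the service is not offered. The windows form a laminar family. By the deficiency form of Hall's theorem, the number of unmatched visits is the maximum of $\sum_V(N(V)-|V|)$ over families of disjoint windows.

Let $\hat Y_\ell(t)=N(V)/|V|$, where $V$ is the level-$\ell$ window containing $t$. A window of a non-checkpoint level can be split into windows of the next checkpoint below. Each connector has at most one visit per window of its base level, so by (6) the split loses at most $\varepsilon|V|$ visits. The expected number of unmatched visits is therefore at most
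$$\varepsilon H'+H'\,\mathbb E\max_{\ell\in U}(\hat Y_\ell-1)^+.\tag{11}$$

Let $\mathcal F_\ell$ be generated by the symbols, moves and slot indices of the blocks containing $t$ at levels $\ell,\dots,L$, with $\mathcal F_{L+1}$ trivial. Put $Y_\ell=\mathbb E[Z_\ell\mid\mathcal F_\ell]$ and $\bar Y_\ell=\mathbb E[Z_\ell\mid G_{\ge\ell}]$. We compare $\hat Y_\ell$ with $Y_\ell$, and then $Y_\ell$ with $\bar Y_\ell$.

*First comparison.* We have $\hat Y_0=Y_0$. For $\ell\ge1$, let $A_\ell=\sum_{c:\,b_c=\ell}a_c$, and let $\hat A_\ell$ be the contribution of the same connectors to $\hat Y_\ell$. Given $\mathcal F_\ell$ and $t$, the number $\omega_\ell\hat A_\ell$ is a sum of independent indicators with mean at most $(1+\varepsilon)\omega_\ell A_\ell$. Its variance is at most its mean, and $\omega_\ell\ge g$. By the rule on cells, (1) and (4),
$$\sum_{\ell\ge1}\mathbb E\Big[\big((\hat A_\ell-(1+\varepsilon)A_\ell)^+\big)^2\Big]\le\frac2g\sum_{\ell\ge1}\mathbb EA_\ell=O\Big(\frac1{\eta g}\Big).\tag{12}$$

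For $0\le\ell\le L$, let $B_\ell$ be the average of $Z_\ell$ over the level-$\ell$ block containing $t$. Put $v_\ell=\mathbb E\operatorname{Var}(B_\ell\mid\mathcal F_{\ell+1})$ and $v_{-1}=0$. Given $\mathcal F_\ell$, the difference $\hat Y_\ell-\hat A_\ell$ is an average of at least $g$ independent copies of $B_{\ell-1}$. Its conditional mean is $Y_\ell-A_\ell$, and its expected conditional variance is at most $v_{\ell-1}/g$.

We claim that $\sum_\ell v_\ell=O(\eta^{-2})$, however many levels there are. For the dummy and each regular connector, average $a_c$ over the level-$b_c$ block containing $t$, and let $X$ be the sum of these averages. Then $0\le X\le1+\sum_c1/\Delta_c=O(1/\eta)$.

Let $\mathcal F'_\ell$ extend $\mathcal F_{\ell+1}$ by the symbol and moves of the level-$\ell$ block containing $t$. Thus $\mathcal F_{\ell+1}\subseteq\mathcal F'_\ell\subseteq\mathcal F_\ell$. Given $\mathcal F'_\ell$, the sub-blocks of this block are independent, so $\mathbb E\operatorname{Var}(B_\ell\mid\mathcal F'_\ell)\le v_{\ell-1}/g$. The terms of $X$ with $b_c>\ell$ are determined by $\mathcal F_{\ell+1}$, and the remaining terms average to $B_\ell$ over the block. Hence
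$$\mathbb E[B_\ell\mid\mathcal F'_\ell]-\mathbb E[B_\ell\mid\mathcal F_{\ell+1}]=\mathbb E[X\mid\mathcal F'_\ell]-\mathbb E[X\mid\mathcal F_{\ell+1}].$$
The right-hand sides are orthogonal increments of one martingale. The law of total variance gives $\sum_\ell v_\ell\le\mathbb EX^2+g^{-1}\sum_\ell v_\ell$, which proves the claim.

We combine the claim with (12), and bound a maximum by the square root of a sum of squares. This yields
$$\mathbb E\max_\ell\big(\hat Y_\ell-(1+\varepsilon)Y_\ell\big)^+=O\Big(\frac1{\eta\sqrt g}\Big)=O(\eta).\tag{13}$$

*Second comparison.* Write $Y_\ell=\sum_c\varphi_c$ with $\varphi_c=\mathbb E[a_c\mid\mathcal F_\ell]$. For regular $c$, the term $\varphi_c\in[0,\rho_c]$ is a function of $G_{\ge\ell}$ and $D_{c,\ge\ell}$.

Condition on $G_{\ge\ell}$. The terms of the dummy and the light connectors are then fixed. So are those with $\rho_c>\delta$: their policies are deterministic, and by (7) all their active levels are public. Two other terms are independent unless their connectors share a non-public active level. Therefore
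$$\operatorname{Var}(Y_\ell\mid G_{\ge\ell})\le\sum_{c:\,\rho_c\le\delta}\rho_c^2+\sum_{\ell'\text{ non-public}}W_{\ell'}^2=O(\delta R).$$
It follows that $\sum_{\ell\in U}\mathbb E|Y_\ell-\bar Y_\ell|=O(\varepsilon^{-1}R^{-1/2})=O(\varepsilon)$.

Finally, (8) gives, for $\ell\in U$,
$$(\hat Y_\ell-1)^+\le\big(\hat Y_\ell-(1+\varepsilon)Y_\ell\big)^++\varepsilon+2|Y_\ell-\bar Y_\ell|+2\xi(\ell,j,G_{\ge\ell}).$$
Substituting this into (11) proves the lemma. ■

**Proof of Theorem 2(ii).** Start each matched visit in its matched period. Start each unmatched visit anywhere in its window, and mark it. All visits added below are marked as well. Light connectors already perform their tasks, because their lags are at most $\theta H\le\omega_{L+1}$.

*Pieces.* The route of a regular connector is assembled from pieces. Every non-empty base move is a piece. So is every leg of an upper move. If it has slots $p,\dots,p'$, we start its two visits in the first periods of slots $p+1$ and $p'-1$.

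Tiny lags are respected, since they are shorter than a window. At level 0, lags are respected by (2). A non-tiny leg of a level $\ell\ge1$ falls short of its lag by at most $3\lambda_\ell$, while that lag is at least $g\lambda_\ell/k$. Every leg thus lasts at least its lag divided by $1+\varepsilon$.

*Joining the pieces.* Two spots in one $\ell$-component are joined by a path of fewer than $k$ arcs, which takes less than $k\Lambda_\ell/g$ periods. If two consecutive pieces lie in different blocks of the highest active level, a margin leaves time for such a path.

Otherwise, take the lowest active level $\ell$ such that both pieces come from moves of level at most $\ell$ within one level-$\ell$ block. Then $\ell>b_c$. Let $\ell^-$ be the next lower active level. No leg of that block's move lies between the pieces. By the nesting rule, the first piece ends in the $\ell^-$-component where the second begins. They are separated by an unused level-$\ell$ slot or by a margin of level $\ell^-$, which again leaves time for a path.

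We insert these paths. If the two spots coincide, we delete the later visit instead. Connector $c$ has $O(H/(g\Delta_c))=O(\varepsilon n_c)$ pieces. The upper legs and the paths therefore add $O(\varepsilon H)$ marked visits in total.

*Completing the tasks.* The count $y_c(e)$ is a sum over at least $g$ independent top blocks, each contributing $O(\Lambda_L/s_c(e))$. Hence
$$\mathbb E|y_c(e)-\bar y_c(e)|=O\big(H/(s_c(e)\sqrt g)\big).\tag{14}$$
By (3) and Markov's inequality, $\sum_e\sigma_c(e)(x_c(e)-y_c(e))^+\le2\sqrt\varepsilon H$ with probability $1-O(\varepsilon)$.

In that case, prefix a path from the first spot of the task. For each arc $e$, append a path to its tail and $(x_c(e)-y_c(e))^+$ round trips along it. End with a path to the last spot of the task. These additions take $O(\sqrt\varepsilon H)$ periods. They contain $O(1)+2\sum_e(x_c(e)-y_c(e))^+$ visits, and the $O(1)$ term is at most $\varepsilon n_c$.

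In the other case, and for exceptional connectors, use the witness route and mark all its $n_c$ visits.

By Lemma 5, (1), (4), (5) and (14), the expected number of marked visits is $O(\sqrt\varepsilon H)$. We repeat the construction until their number is at most twice this bound, which takes at most two attempts in expectation.

Insert $k$ idle periods after every level-0 block. This adds at most $\varepsilon H$ periods. The unmarked visits now have no conflicts among themselves, because they follow the timetables. Lemma 1(b) and then Lemma 1(a) produce conflict-free routes that perform all tasks within $(1+O(\sqrt\varepsilon))H$ periods. ■

## 6. Approximation schemes

We now restore the cargo, the priorities, the waves and the long arcs. Section 6.1 treats bounded instances, and Section 6.2 allows any number of resource types.

### 6.1. Bounded instances

**Theorem 3.** *Fix $k$ and $\varepsilon>0$. There are randomised algorithms that take a $k$-bounded instance and a deadline $T$, and either report correctly that no feasible schedule has makespan at most $T$, or return a schedule of makespan at most $(1+\varepsilon)T$, as follows.*

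*(a) The schedule is feasible, and the expected running time is polynomial in the input size, $T$ and the demands.*

*(b) The schedule respects priorities and waves and delivers at least a fraction $1-\varepsilon$ of each demand. The expected running time is polynomial in the input size and $T$, with quantities encoded in binary.*

*In particular, feasible $k$-bounded instances with unary data admit a randomised polynomial-time approximation scheme.*

**Proof.** It suffices to reach makespan $(1+O(\varepsilon))T$ for small $\varepsilon$ with $1/\varepsilon$ integral. Take $\theta$ and $H_0$ from Theorem 2. A schedule of makespan at most $T$ has at most $kT$ visits, so we can enumerate all schedules if $T$ is bounded by a constant. Assume that $T$ is large, and fix a feasible schedule of makespan at most $T$. The algorithm tries all polynomially many values of the guesses below.

*Choice of scale.* Put $H_r=\lfloor T(\varepsilon\theta/2k)^r\rfloor$ for $r=1,\dots,1/\varepsilon$. We may assume that these numbers are at least $\max\{H_0,k^3/\varepsilon\}$. The intervals $(\theta H_r,kH_r/\varepsilon]$ are disjoint. Call a connector *awkward* for $r$ if one of its arcs has its size in the $r$th interval. Each connector is awkward for at most $k^2$ values. We guess an $H=H_r$ for which awkward connectors make at most $\varepsilon k^3T$ visits.

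*Segments.* Guess, for each priority level $\pi$, the last period $T_\pi$ occupied by a delivery of level at most $\pi$, and put $T_0=0$. Guess the at most $k^3$ periods occupied by waves, which we call *frozen*. Also guess all visits starting in frozen periods, with their connectors and delivered loadings. We check that these visits are conflict-free, form valid waves within the frozen periods, and unload level $\pi$ only within $(T_{\pi-1},T_\pi]$.

Cut the other periods into at most $T/H+O(1)$ intervals of length at most $H$, called *epochs*, with a cut after every $T_\pi$. Epochs and single frozen periods are *segments*. Their number is constant. Guess a template for each epoch.

*Itineraries.* The *itinerary* of a route records, for each segment, the first and last visits starting in it and the arc counts between them. There are polynomially many itineraries. Dynamic programming over the periods lists those that agree with the frozen visits, each with a witness route. A connector that is not awkward uses only short arcs inside an epoch, so its itinerary defines a task for every epoch.

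A leg arriving in a frozen period must carry the guessed loading, if any. A leg arriving in an epoch within $(T_{\pi-1},T_\pi]$ may carry any available level-$\pi$ loading that contains nothing from a resource set. An itinerary determines how many legs on each arc arrive in each segment. Since $m\le k$, we can list the cargo vectors it can deliver, capped at the demands, in polynomial time.

*Selection.* For each connector we choose an itinerary and a cargo vector. Unless it is awkward, we also choose an option for its task in every epoch. We require that the demands are met, that the selection in each epoch is admissible, and that awkward connectors make at most $\varepsilon k^3T$ visits.

This is a constant number of additive constraints with polynomially bounded integer data. Dynamic programming over the connectors solves the problem exactly. By Theorem 2(i), the fixed schedule provides a solution for some guess. If no guess has a solution, we report that no feasible schedule of makespan at most $T$ exists.

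*Construction.* Replace each epoch by a middle part of $\lceil(1+\varepsilon)H\rceil$ periods, with $\lceil2\varepsilon H\rceil$ periods of padding on either side. Place the routes of Theorem 2(ii) in the middle part. Frozen periods keep length one and keep their guessed visits. Awkward connectors follow their witness routes: a visit in an epoch is placed at its old offset, now measured from the start of the middle part, and is marked. None of their legs becomes shorter.

Consider a leg of another connector between two segments. It uses the same arc as in the witness route, since performing a task preserves its first and last spots. If both ends are frozen, it has not become shorter. Otherwise, if the arc is short, the padding covers its lag.

In the remaining case, its lag exceeds $H/\varepsilon$. Let $p$ be the number of epochs strictly between the two segments. In the witness route the leg lasts at most $(p+2)H+k^3\le(p+3)H$ periods, so $p\ge1/\varepsilon-3$. It now lasts at least $p(1+5\varepsilon)H\ge(p+3)H$ periods. All lags are therefore respected.

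Assign the chosen loadings, and leave additional legs empty. The padding is at least $k$ periods long. Together with the checks on the frozen visits, this ensures that the priorities hold and that every conflict involves a marked visit. Waves keep their internal timing.

Finally, apply Lemma 1(a). Marked visits start in epochs, so all deliveries of a wave are delayed equally. The resulting schedule is feasible. Since $H\le\varepsilon T$, its makespan is $(1+O(\varepsilon))T$. This proves (a).

For (b), measure a type with demand $q$ in units of $\varepsilon q/(kT)$. Round its quantities in the loadings down to whole units, and replace its demand by $(1-\varepsilon)kT/\varepsilon$ units. Each loading keeps its original priority level and its membership of waves. A schedule of makespan at most $T$ loses at most $kT$ units through rounding, so (a) applies.

For the last assertion, apply (a) with $T=1,2,\dots$ until it succeeds. It remains to see that $\mathrm{OPT}$ is polynomial in the unary input size. Remove surplus deliveries outside the waves, and then all closed detours without cargo. This leaves polynomially many visits. Any gap between successive start periods can be shortened to the largest lag. ■

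Discrete periods are themselves an approximation of the original problem. Because Theorem 3 allows handling times of several periods, this error can be controlled as well.

**Corollary 1.** *Consider the problem in continuous time without resource sets. Suppose that there are at most $k$ spots and $k$ resource types, that handling times lie in $[1,k]$, and that $\sigma_c(e)\le k\,d_c(e)$. For a feasible instance, a schedule of makespan at most $(1+\varepsilon)\mathrm{OPT}$ can be found in expected time polynomial in the input size, $\mathrm{OPT}$ and the demands.*

**Proof.** Use periods of length $\varepsilon$, and round handling and travel times up. The rounded instance is $O(k/\varepsilon)$-bounded, and its feasible schedules are feasible for the original. Each required separation between two start times is a lag or a handling time. It is at least 1 and grows by at most $2\varepsilon$. The map $t\mapsto\varepsilon\lfloor(1+2\varepsilon)t/\varepsilon\rfloor$ thus turns an optimal schedule into a schedule of makespan $(1+O(\varepsilon))\mathrm{OPT}$ for the rounded instance. Apply Theorem 3. ■

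### 6.2. Arbitrarily many resource types

Theorem 1(b) rules out a constant ratio when $m$ is unbounded. The obstruction disappears for large operations. Let $\tau$ be the largest lag.

**Theorem 4.** *Fix $k$ and $\varepsilon\in(0,1)$. Consider feasible instances with a $k$-bounded network, no resource sets, binary quantities, and any numbers of resource types and priority levels. A feasible schedule of makespan at most*
$$(1+\varepsilon)\mathrm{OPT}+O\big(m(|\mathcal C|+\tau)/\varepsilon\big)$$
*can be found in expected time polynomial in the input size and $\tau$. It is given as at most $m$ partial schedules, each with a number of repetitions.*

**Proof.** Let $\varepsilon$ be small, with $1/\varepsilon$ integral. Put $K=k|\mathcal C|+\tau$ and $S=K/\varepsilon+2K$. A *round* is a schedule that delivers resources of a single priority level. Let $a_r$ be the cargo vector of round $r$, and let $q$ be the vector of demands.

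Cut an optimal schedule into $N\le\varepsilon\mathrm{OPT}/K+m$ intervals of at most $K/\varepsilon$ periods, such that the deliveries starting in each interval have one level. Keep the visits that start in an interval. If a connector begins there at an unloading spot, restore its preceding loading visit. The restored visits can be made one after another, followed by $\tau$ idle periods. This gives $N$ rounds of length at most $S$ that together deliver $q$.

Given prices $y\ge0$, regard the value of a loading as the quantity of a single resource. The best value of a round of length at most $S$ lies between the value of the best single loading and $kS$ times that value. We apply Theorem 3(b) to each priority level, with a geometric search on the demand. This finds a round of length at most $(1+\varepsilon)S$ with at least $(1-\varepsilon)^2$ times the best value.

For a positive integer $Q$, consider the system
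$$y\ge0,\qquad y\cdot q=Q,\qquad y\cdot a_r\le1\ \text{ for all rounds }r\text{ of length at most }(1+\varepsilon)S.$$
Run the ellipsoid method on it (Grötschel et al., 1988), using the procedure above for separation. Suppose that $Q>N/(1-\varepsilon)^2$. For any $y\ge0$ with $y\cdot q=Q$, one of the $N$ rounds has value at least $Q/N$, so the procedure finds a violated constraint. The method then ends with polynomially many rounds whose constraints make the system infeasible.

Doubling and bisection on $Q$ give such a set of rounds for some $Q\le N/(1-\varepsilon)^2+1$. By duality, the linear programme
$$\min\Big\{\sum_rz_r:\ \sum_rz_ra_r\ge q,\ z\ge0\Big\}$$
over these rounds has value less than $Q$. A basic optimal solution has at most $m$ positive entries.

Execute each round $\lceil z_r\rceil$ times, in order of priority, leaving $\tau$ idle periods between rounds for the return legs. The schedule is feasible. Its makespan is at most
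$$(Q+m)\big((1+\varepsilon)S+\tau\big)\le(1+O(\varepsilon))\mathrm{OPT}+O(mK/\varepsilon).$$
Rescaling $\varepsilon$ completes the proof. ■

## 7. Conclusion

For bounded instances with unary data and no fuel constraints, the ship-to-shore problem can be approximated to any fixed precision in expected polynomial time, however large and heterogeneous the fleet is. This remains true with priorities and with waves of bounded size, although the exact problem is strongly NP-hard already with two spots. The reason is that the interaction between the connectors can be summarised by a signal of constant size, after which only a constant number of knapsack constraints couple them.

The exponent of the running time grows very rapidly with $k$ and $1/\varepsilon$, so the scheme is not a practical substitute for branch-and-price. It would be interesting to make it deterministic, and to make the exponent independent of $\varepsilon$. We have not shown that the bounds on handling times and on the ratio of outward to return lags are necessary. Fuel requires a further idea, because waiting then has a cost and Lemma 1 no longer applies. Uncertain travel times also remain open.
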